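# Nontransitive Domination Among Small Leader Sets in a Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the French-DeGroot model with two opposing parties, one leader set dominates another if it pulls the average steady-state opinion past $1/2$. Yi, Castiglia and Patterson showed that information centrality decides this contest when the network is undirected and each party has one leader. We determine how far such a ranking extends. If either restriction is dropped, every tournament on $q$ vertices occurs as a pattern of wins, with all margins $\Omega(1/q)$. Our examples are unweighted directed networks with one leader per party, and unweighted undirected networks with two. For every fixed number of leaders per party, this order is optimal: for almost all tournaments, every network has margin $O(1/q)$, whatever its size and weights. General electorates, by contrast, achieve $\Theta(1/\sqrt q)$. For single leaders in directed networks, we also give an $r$-dimensional bilinear rating whose average loss on wrongly predicted contests is at most $2/(r+1)$. We prove that the order $1/r$ is optimal in the worst case.

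## I. Introduction

When two parties place leaders in a social network, the remaining individuals settle at opinions between the two extremes. A party choosing its leaders would like a ranking of the candidates that predicts which side the average opinion will favor.

Yi, Castiglia and Patterson [1] found such a ranking for the French-DeGroot model [2], [3]. Let $\mu(u,v)$ be the average opinion when node $u$ is held at $1$ and node $v$ at $0$. For an undirected network, their analysis [1, Sec. IV-B] gives

$$\mu(u,v)-\frac12=\frac{\theta(v)^{-1}-\theta(u)^{-1}}{2R_{u,v}},$$

where $\theta$ is information centrality [4] and $R$ is effective resistance. One number per node thus decides every contest. For directed networks they obtain a formula in terms of *domination scores*, which depend on both nodes. For larger leader sets they give no ranking.

In this paper we ask how much of the ranking survives in these two settings. Given a tournament on $q$ vertices, we seek a network and $q$ disjoint leader sets, each of size at most $k$, that beat one another as the tournament prescribes. We measure a solution by its smallest winning margin. The best margin attainable for all tournaments is as follows.

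| Network | Leaders per party | Best margin |
|---|---|---|
| undirected | $1$ | $0$ for $q\ge3$, by [1] |
| undirected | any fixed $k\ge2$ | $\Theta(1/q)$ |
| directed | any fixed $k\ge1$ | $\Theta(1/q)$ |
| directed | unbounded | $\Theta(1/\sqrt q)$, from [6] |

The two middle rows are our main result. The lower bounds show that the ranking in [1] needs both of its hypotheses. The upper bound shows that networks with few leaders are nevertheless much more constrained than general electorates. It holds for absolute and for influenced leaders, and it does not depend on the size or weights of the network. We do not determine the optimal dependence on $k$.

We then ask what can replace a centrality for single leaders in a directed network. We allow each node two vectors in $\mathbb R^r$ and predict the winner by a skew-symmetric bilinear form. The optimal worst-case average loss is $\Theta(1/r)$.

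*Related work.* McGarvey [5] proved that every tournament is the majority relation of some electorate. Alon [6] proved that the best margin attainable for all tournaments is $\Theta(1/\sqrt q)$. His upper bound applies to networks, because a random walker ranks the leader sets by the order of its first visits. De Santis [7] realized every oriented graph by identically distributed hitting times of a Markov chain. We know of no earlier upper bound on the margin that improves on Alon's by using the Markov property.

Our upper bound combines a low-rank approximation with Warren's bound on sign patterns [8], [9]. Using that bound to rule out low-dimensional representations goes back to Alon, Frankl and Rödl [10]. The approximation uses a set of landmark states and is of Nyström type. Fornace and Lindsey [11] study such approximations for reversible chains, with errors measured in matrix norms.

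An accuracy cost of $1/\epsilon$, rather than $1/\epsilon^2$, also appears in spectral sketches of undirected and Eulerian graphs [12], [13]. Those bounds carry polylogarithmic factors in the number of nodes. The bilinear ratings we use were proposed for intransitive games in [14], [15].

*Paper outline.* Section II fixes notation, and Section III states the two problems. Section IV gives the constructions and the upper bound on the margin. Section V treats ratings, and Section VI concludes. Longer proofs are in the Appendix.

## II. Preliminaries

*Vectors and matrices.* Distributions are row vectors, and $\mathbf 1$ is the all-one column vector. We write $\|\cdot\|$ for the $\ell_1$ norm of a row vector and for the largest absolute row sum of a matrix. This norm is submultiplicative. Sets in subscripts select submatrices.

*Networks and random walks.* A network is a strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E,w)$ with positive weights and $n$ nodes. It is undirected if $w$ is symmetric. An edge $(u,v)$ means that $u$ follows $v$.

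The random walk $X_t$ has transition probabilities $P_{u,v}=w(u,v)/\sum_y w(u,y)$ and stationary distribution $\pi$. We put $\mathcal L=\operatorname{diag}(\pi)(I-P)$, so that $\mathcal L\mathbf 1=0$ and $\mathbf 1^\top\mathcal L=0$.

For a nonempty set $S$, let $\tau_S=\min\{t\ge0:X_t\in S\}$, and define

$$H^S_{x,y}=\Pr{}_x(X_{\tau_S}=y),\qquad G^S_{x,y}=\frac1{\pi_y}\,\mathbb E_x\bigl|\{t<\tau_S:X_t=y\}\bigr|.$$

The Green matrix $G^S$ is obtained by deleting the rows and columns $S$ of $\mathcal L$, inverting, and padding with zeros. We write $G^z$ for $G^{\{z\}}$. The commute time is $C_{u,v}=\mathbb E_u\tau_v+\mathbb E_v\tau_u$.

*Tournaments and sign patterns.* A tournament on $[q]=\{1,\dots,q\}$ contains exactly one of the arcs $i\to j$ and $j\to i$ for each pair.

**Lemma II.1** ([8]; [9, Cor. 2.1]). *Let $F_1,\dots,F_m$ be real polynomials of degree at most $d$ in $\ell\le m$ variables. Their vector of signs takes at most $(8edm/\ell)^\ell$ values in $\{-,0,+\}^m$.*

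Suppose that such polynomials $F_{ij}$ are attached to $m$ distinct pairs $i<j$. A point of $\mathbb R^\ell$ *fits* a tournament if, for at least $7m/8$ of these pairs, $F_{ij}$ is positive when $i\to j$ and negative when $j\to i$.

**Lemma II.2.** *The fraction of tournaments fitted by some point is at most $(8edm/\ell)^\ell e^{-9m/32}$.*

*Proof.* By Hoeffding's inequality, a fixed sign vector fits a uniformly random tournament with probability at most $e^{-2(3/8)^2m}$. Sum over the sign vectors. ∎

## III. Problem Formulation

### A. System Dynamics

Let $A$ and $B$ be disjoint nonempty sets. In the *absolute leader system*, the nodes of $A$ are held at opinion $1$ and those of $B$ at $0$. Every other node obeys $\dot x_v=\sum_u w(v,u)(x_u-x_v)$. The steady-state opinion of $v$ is $\Pr_v(\tau_A<\tau_B)$ [1]. The average opinion is therefore

$$\mu(A,B)=\Pr{}_\nu(\tau_A<\tau_B)=1-\mu(B,A),$$

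where $\nu$ is the uniform distribution on $\mathcal V$.

In the *influenced leader system*, a leader $v$ is not held fixed. Instead, it follows its party's reference value with weight $\kappa_v>0$. We assume that $\kappa_v$ does not depend on the party.

This system reduces to the first one. Attach to each candidate $v$ a new node $v'$ by an undirected edge of weight $\kappa_v$. Making $v$ an influenced leader is then the same as making $v'$ an absolute leader, and an unselected $v'$ merely copies the opinion of $v$. The distribution $\nu$ remains uniform on the original nodes.

We prove all upper bounds for arbitrary $\nu$, so they cover both systems. Our constructions use absolute leaders and uniform $\nu$. They carry over to influenced leaders of sufficiently large stubbornness, with an arbitrarily small loss in margin.

### B. Realization and Rating Problems

**Problem 1** (Realization). Given a tournament on $[q]$ and an integer $k$, find a network and disjoint nonempty sets $A_1,\dots,A_q$ of size at most $k$ such that

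$$\mu(A_i,A_j)\ge\tfrac12+\gamma\qquad\text{whenever } i\to j,$$

with the *margin* $\gamma>0$ as large as possible.

Let $\gamma_k^{\rm dir}(q)$ be the supremum of the margins at which every tournament on $[q]$ can be realized. It is $0$ if some tournament has no realization. Define $\gamma_k^{\rm und}(q)$ in the same way using undirected networks.

A *rating of dimension $r$* on a candidate set $Q\subseteq\mathcal V$ assigns vectors $a_u,b_u\in\mathbb R^r$ to each $u\in Q$. It predicts that $u$ beats $v$ if $\langle a_u,b_v\rangle>\langle a_v,b_u\rangle$. A centrality is the case $r=1$ with all $b_u=1$.

**Problem 2** (Rating). Given a network, a candidate set $Q$ with $|Q|\ge2$, and $r\ge1$, find a rating of dimension $r$ that minimizes the *loss*

$$\binom{|Q|}2^{-1}\sum_{(u,v)}\Bigl(\mu(u,v)-\tfrac12\Bigr).$$

The sum runs over the ordered pairs in $Q$ for which $\mu(u,v)>1/2$ but $u$ is not predicted to beat $v$.

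## IV. Analysis

### A. Single Leader for Each Party

We begin by rewriting the single-leader formula of [1] in terms of a Green matrix.

**Proposition IV.1.** *Fix any node $z$, and let $G=G^z$, $h=\nu G$ and $\sigma_u=2h_u-G_{u,u}$. For $u\neq v$,*

$$2\mu(u,v)-1=\frac{\sigma_u-\sigma_v+G_{u,v}-G_{v,u}}{C_{u,v}},\qquad C_{u,v}=G_{u,u}+G_{v,v}-G_{u,v}-G_{v,u}. \tag{1}$$

The proof is in Appendix A. In an undirected network $G$ is symmetric, so the larger value of $\sigma$ wins. This recovers the ranking of [1] and shows that $\gamma_1^{\rm und}(q)=0$ for $q\ge3$.

### B. Realizing Every Tournament

In a directed network, the term $G_{u,v}-G_{v,u}$ favors a node over the nodes it follows. We can make this term decide every contest.

**Theorem IV.2.** *Every tournament on $q\ge2$ vertices is realized by single leaders, with margin $1/(48q)$, in an unweighted directed network with fewer than $5q$ nodes.*

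The proof is in Appendix B.

In an undirected network, a second leader has the same power. Our construction places the second leaders along a path, which ranks them in opposite orders from its two ends. The two orders nearly cancel. An edge between two first leaders slightly increases the chance that a walker escapes to one end of the path, and this tips the balance.

**Theorem IV.3.** *Every tournament on $q\ge2$ vertices is realized by leader sets of size two, with margin $1/(1000q)$, in an unweighted undirected network with $O(q^5)$ nodes.*

The proof is in Appendix C.

### C. Limits on the Margin

To bound the margin, we approximate most contests using few parameters per leader. Let $S$ be a set of *landmarks* disjoint from $U=A\cup B$. Fix $z\in S$, and let $G=G^z$ and $h=\nu G$. Write

$$G^S_{U,U}=\Gamma+E,$$

where $\Gamma$ contains the blocks $A\times A$ and $B\times B$, and $E$ contains the other two. The approximation discards $E$. It solves

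$$\psi\,(G_{U,U}-E)+\lambda\mathbf 1^\top=h_U,\qquad \psi\mathbf 1=1 \tag{2}$$

for a row vector $\psi\in\mathbb R^U$ and a scalar $\lambda$.

The error depends on how often a walker passes between $A$ and $B$ without meeting a landmark. Define the $U\times U$ matrix $p$ by

$$p_{x,y}=\Pr{}_x(\tau_B<\tau_S,\ X_{\tau_B}=y)\qquad(x\in A,\ y\in B).$$

Define it symmetrically for $x\in B$, $y\in A$, and set the remaining entries to zero. Let $\phi=(\nu H^U)_U$ be the distribution of the first node of $U$ that is visited.

**Lemma IV.4.** *If $\|p\|\le1/5$, then the system (2) is nonsingular, and*

$$\Bigl|\sum_{x\in A}\psi_x-\mu(A,B)\Bigr|\le\tfrac52\,\|\phi p\|.$$

The proof is in Appendix D.

If $S$ is the union of $r$ random leader sets, this error is $O(1/r)$ for most pairs. For fixed $k$, all the systems (2) together involve only $O(rq)$ parameters. When $r$ is a small multiple of $q$, these are too few to fit a random tournament.

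**Theorem IV.5.** *There is an absolute constant $c_0$ with the following property. Let $k\ge1$, $L=\log_2(2k)$ and $q\ge c_0k^3L$. For all but a fraction $e^{-q^2/24}$ of the tournaments on $[q]$, every realization by leader sets of size at most $k$ has margin*

$$\gamma\le \frac{c_0k^2L}{q}.$$

*This holds for all networks and all starting distributions $\nu$.*

The proof is in Appendix E. Combining the three theorems gives our main result.

**Corollary IV.6.** *For every fixed $k\ge1$, $\gamma_k^{\rm dir}(q)=\Theta(1/q)$. For every fixed $k\ge2$, $\gamma_k^{\rm und}(q)=\Theta(1/q)$.*

Some bound on $k$ is necessary, because networks can imitate any electorate. For each voter, take a directed path of $q$ new nodes, labeled in that voter's order. Let $A_i$ consist of all nodes labeled $i$. Give the first node of each path $t$ new followers. Add one more node, which follows all these followers and is followed by the last node of each path.

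As $t\to\infty$, $\mu(A_i,A_j)$ tends to the fraction of voters who prefer $i$ to $j$. Alon's theorem [6] then gives the last row of the table in Section I.

## V. Algorithm

### A. Landmark Ratings

For single leaders, the numerator in (1) is already a skew-symmetric bilinear form, but its dimension can be of order $n$. The following algorithm keeps only the part of $G$ that passes through a few landmarks.

> **Algorithm 1:** $\mathrm{LandmarkRating}(\mathcal G,Q,r)$, for $1\le r\le|Q|$
>
> 1. Choose a uniformly random $r$-subset $S\subseteq Q$, and fix $z\in S$.
> 2. Compute $G=G^z$, $H^S$, and the scores $\sigma_u$ of Proposition IV.1.
> 3. For each $u\in Q$, return $a_u=\bigl(\sigma_u,\,(H^S_{u,s})_{s\in S\setminus\{z\}}\bigr)$ and $b_u=\bigl(1,\,(G_{s,u})_{s\in S\setminus\{z\}}\bigr)$.

The algorithm uses $O(n^3)$ arithmetic operations.

**Theorem V.1.** *For every network, every $\nu$ and every candidate set, the expected loss of Algorithm 1 is at most $2/(r+1)$.*

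The proof is in Appendix F.

### B. Optimality

**Theorem V.2.** *There is an absolute constant $c_1>0$ such that, for every $r\ge1$, some unweighted directed network with $Q=\mathcal V$ forces loss at least $c_1/r$ on every rating of dimension $r$.*

*Proof.* Let $q=200r+1$. Consider the quadratic polynomials $F_{ij}=\langle a_i,b_j\rangle-\langle a_j,b_i\rangle$ for $1\le i<j\le q$. There are $m=100rq$ of them, in $\ell=2rq=m/50$ variables.

Since $(800e)^{1/50}<e^{9/32}$, Lemma II.2 gives a tournament that no point fits. Realize it by Theorem IV.2. Every rating then misses more than $m/8$ contests, each with margin at least $1/(48q)$. The network has fewer than $5q$ nodes, so the loss is at least

$$\frac m8\cdot\frac1{48q}\cdot\binom{5q}2^{-1}=\Omega(1/r).\qquad∎$$

## VI. Conclusion

The centrality ranking of [1] fails once the network is directed or each party has two leaders, since every tournament then occurs. For a fixed number of leaders, the best margin available to all tournaments is $\Theta(1/q)$. For single leaders, bilinear ratings of dimension $r$ recover the ranking up to an optimal worst-case loss of $\Theta(1/r)$.

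We have not optimized the constants, and the dependence on $k$ remains open. Theorem IV.5 shows that reaching Alon's margin of order $q^{-1/2}$ for all tournaments requires $k\ge q^{1/4-o(1)}$. We do not know whether this exponent is sharp.

## Appendix

### A. Green Matrix Identities and Proof of Proposition IV.1

**Lemma A.1.** *Let $S$ be nonempty.*

1. *If $z\in S$, then $G^z=G^S+H^SG^z$. Hence $0\le G^S\le G^z$ entrywise, and $G^z-G^S$ has rank at most $|S|-1$.*
2. *If $B\cap S=\emptyset$ and $y\in B$, then $G^S_{x,y}=\sum_{b\in B}\Pr_x(\tau_B<\tau_S,X_{\tau_B}=b)\,G^S_{b,y}$.*
3. *$G^S\mathcal L=I-H^S$.*
4. *$G^z_{u,u}=C_{u,z}$.*

*Proof.* Parts 1 and 2 are the strong Markov property at $\tau_S$ and at $\tau_B$. The rank bound holds because row $z$ of $G^z$ is zero.

For part 3, the $(x,y)$ entry of $G^S\mathcal L$ is the expected number of visits to $y$ at times $0,\dots,\tau_S-1$, minus the expected number at times $1,\dots,\tau_S$.

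Part 4 is the standard occupation formula for commute times, which holds for every finite irreducible chain [16, Ch. 2]. ∎

*Proof of Proposition IV.1.* Let $e_u$ be the $u$th standard column vector, and put $f=G(e_u-e_v)$. The equation $\mathcal Lf=e_u-e_v$ holds outside row $z$ by the definition of $G$. It also holds in row $z$, since both sides sum to zero.

The vector $G^ve_u$ solves the same equation and vanishes at $v$. The kernel of $\mathcal L$ consists of the constant vectors, so Lemma A.1(2),(4) gives

$$f_x-f_v=G^v_{x,u}=\Pr{}_x(\tau_u<\tau_v)\,C_{u,v}.$$

Taking $x=u$ gives the formula for $C_{u,v}$. Averaging over $x\sim\nu$ gives

$$\mu(u,v)\,C_{u,v}=h_u-h_v-G_{v,u}+G_{v,v}.$$

Doubling this and subtracting $C_{u,v}$ proves (1). ∎

### B. Proof of Theorem IV.2

Let $W=[q]\times\{+,-\}$ and $d=q-1$. For each arc $i\to j$ and each sign $s$, add the edges

$$(i,s)\to(j,s)\qquad\text{and}\qquad(j,s)\to(i,-s).$$

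The resulting adjacency matrix $Y$ has all row and column sums equal to $d$. Add $3d$ hubs, each joined in both directions to every node of $W$. The network is strongly connected and has $2q+3d<5q$ nodes. Set $A_i=\{(i,+)\}$.

The hubs have identical neighborhoods and are never leaders. We may therefore merge them into one node $z$, adding their edge weights and their $\nu$-masses. In the merged network every node has equal in-weight and out-weight, so $\pi$ is proportional to the degrees. Hence $G^z_{W,W}$ is a positive multiple of

$$Z=(I-\rho Y)^{-1},\qquad \rho=\frac1{4d}.$$

The column sums of $Z$ are equal, so $h$ is constant on $W$.

Every entry of $Y^t$ is at most $d^{t-1}$. Thus every entry of $Z-I-\rho Y$ lies between $0$ and $\sum_{t\ge2}\rho^td^{t-1}=\rho/3$.

Let $i\to j$, $u=(i,+)$ and $v=(j,+)$. Then $Y_{u,v}=1$ and $Y_{v,u}=0$, and (1) gives

$$2\mu(u,v)-1=\frac{Z_{v,v}-Z_{u,u}+Z_{u,v}-Z_{v,u}}{Z_{u,u}+Z_{v,v}-Z_{u,v}-Z_{v,u}}\ge\frac{\rho-2\rho/3}{2}.$$

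The margin is therefore at least $\rho/12\ge1/(48q)$. ∎

### C. Proof of Theorem IV.3

*A weighted core.* Let $N=25q$. For $i<j$, put $Y_{ij}=Y_{ji}=1$ if $i\to j$. Set all other entries of $Y$ to zero. The core has nodes $z,u_1,\dots,u_q,v_1,\dots,v_q$ and the following undirected edges:

- $u_iu_j$, of weight $1$, whenever $Y_{ij}=1$;
- $zu_i$, of weight $N-\sum_lY_{il}$;
- $zv_1$, of weight $N-\frac12$;
- $v_iv_{i+1}$, of weight $12qN^2$, for $i<q$.

Set $A_i=\{u_i,v_i\}$.

Fix $i<j$ and regard the weights as conductances. Ground $A_i\cup A_j$ and hold $z$ at potential $1$. Let $J_i$, $J_j$ and $J$ be the currents into $u_i$, $u_j$ and $v_i$. No current reaches $v_j$. By reversibility, the first grounded node visited from $z$ is distributed in proportion to these currents [17]. Therefore

$$f:=\Pr{}_z(\tau_{A_i}<\tau_{A_j})=\frac{J_i+J}{J_i+J_j+J}.$$

For $l\notin\{i,j\}$, let $1-\epsilon_l$ be the potential of $u_l$. This node has weighted degree $N$, so

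$$0\le N\epsilon_l\le2+q\max_{l'}\epsilon_{l'}.$$

It follows that $\epsilon_l\le1/(12q)$. Now

$$J_i=N-Y_{ij}-\sum_{l\notin\{i,j\}}Y_{il}\,\epsilon_l,$$

and likewise for $J_j$. Both currents thus lie in $[N-Y_{ij}-\frac1{12},\,N-Y_{ij}]$. The series law gives

$$J=\Bigl(\frac1{N-1/2}+\frac{i-1}{12qN^2}\Bigr)^{-1}\in\Bigl[N-\frac12-\frac1{12},\ N-\frac12\Bigr].$$

Consequently $J_i+J-2J_j$ is within $1/6$ of $Y_{ij}-1/2$. Since

$$f-\frac23=\frac{J_i+J-2J_j}{3(J_i+J_j+J)},$$

we have $|f-\frac23|\ge1/(27N)$, and $f>\frac23$ exactly when $i\to j$.

A walker starting at $v_q$ always reaches $A_j$ before $A_i$.

*Removing the weights.* Replace each edge of weight $w$ by $2w$ internally disjoint paths of two unit edges. Each $2w$ is an integer, and all potentials at core nodes are unchanged. The resulting graph has $n_0=O(q^4)$ nodes.

Let $t=2500qn_0$. Attach $3t$ leaves to $z$ and $t$ leaves to $v_q$. Each leaf copies its neighbor's opinion and changes no other opinion. Hence

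$$\Bigl|\mu(A_i,A_j)-\frac34f\Bigr|\le\frac{n_0}{4t}=\frac1{10^4q}.$$

The number $\frac34f-\frac12$ has the required sign, and its absolute value is at least $1/(36N)=1/(900q)$. The margin is at least

$$\frac1{900q}-\frac1{10^4q}>\frac1{1000q}.\qquad∎$$

### D. Proof of Lemma IV.4

Let $M=(\mathcal LH^U)_{U,U}$. The columns of $H^U$ are harmonic outside $U$, so the rows of $\mathcal LH^U$ outside $U$ vanish. Thus, for every row vector $g\in\mathbb R^{\mathcal V}$,

$$g_UM=(g\mathcal LH^U)_U.$$

Apply this to $\mathbf 1^\top$, to the rows of $G$, to $h$, and to the rows of $G^S$. With $\zeta=H^U_{z,U}$, Lemma A.1(3) gives

$$\mathbf 1^\top M=0,\qquad G_{U,U}M=I-\mathbf 1\zeta,\qquad h_UM=\phi-\zeta,\qquad G^S_{U,U}M=K, \tag{3}$$

where $K=I-(H^SH^U)_{U,U}$. The matrix $(H^SH^U)_{U,U}$ is stochastic, so $\|K\|\le2$.

By Lemma A.1(2), $E=p\Gamma$. Hence $G^S_{U,U}=(I+p)\Gamma$, and (3) yields

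$$EM=p(I+p)^{-1}K.$$

Since $\|p\|\le1/5$, we have $\|(I+p)^{-1}K\|\le5/2$ and $\|EM\|\le1/2$.

Suppose that $(\psi,\lambda)$ solves the homogeneous version of (2). Multiplying its first equation by $M$ and using (3) gives $\psi(I-EM)=0$. Then $\psi=0$, and so $\lambda=0$. Thus (2) is nonsingular.

For the solution of (2) itself, the same multiplication gives $\psi(I-EM)=\phi$. Therefore

$$\|\psi-\phi\|=\bigl\|\phi p\,(I+p)^{-1}K\,(I-EM)^{-1}\bigr\|\le5\,\|\phi p\|.$$

The entries of $\psi-\phi$ sum to zero, so their sum over $A$ has absolute value at most $\frac12\|\psi-\phi\|$. Finally, $\sum_{x\in A}\phi_x=\mu(A,B)$. ∎

### E. Proof of Theorem IV.5

Take $c_0=144000$, and set

$$r=\Bigl\lfloor\frac q{900k^2L}\Bigr\rfloor,\qquad m=\binom{q-r}2,\qquad \ell=3k^2rq.$$

The hypothesis on $q$ gives $r\ge160k$, $m\ge q^2/3$ and $\ell\le m/(100L)$.

Suppose that $A_1,\dots,A_q$ realize a tournament with margin $\gamma>c_0k^2L/q$. Then $\gamma>80/(r+1)$.

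*Step 1: choosing the landmarks.* Let $R\subseteq[q]$ be a uniformly random $r$-subset, and let $S=\bigcup_{l\in R}A_l$. Let $(i,j)$ be a uniformly random ordered pair of distinct indices outside $R$. Define $p$ and $\phi$ as in Section IV-C, with $A=A_i$ and $B=A_j$.

Given $i$ and $R\cup\{j\}$, the index $j$ is uniform in $R\cup\{j\}$. Almost surely, exactly one of the corresponding $r+1$ sets is reached first. Thus, for each $x\in A_i$,

$$\mathbb E\bigl[\Pr{}_x(\tau_{A_j}<\tau_S)\,\big|\,i\bigr]=\frac1{r+1}. \tag{4}$$

The same holds with $i$ and $j$ exchanged. Bounding the largest row sum of $p$ by the sum of its at most $2k$ row sums gives

$$\mathbb E\|p\|\le\frac{2k}{r+1}.$$

For $x\in A_i$ we have $\phi_x\le(\nu H^{A_i})_x$. These upper bounds sum to one over $A_i$ and depend only on $i$. The same is true for $A_j$, so (4) also gives

$$\mathbb E\|\phi p\|\le\frac2{r+1}.$$

Call the pair *good* if $\|p\|\le1/5$ and $\|\phi p\|\le32/(r+1)$. By Markov's inequality, each condition fails with probability at most $1/16$. We can therefore fix $R$ so that at least $7m/8$ of the pairs outside $R$ are good.

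For a good pair, Lemma IV.4 shows that (2) is nonsingular and has error at most $80/(r+1)<\gamma$. Hence $\sum_{x\in A_i}\psi_x-\frac12$ is positive if $i\to j$ and negative if $j\to i$.

*Step 2: counting the parameters.* Use one node $z\in S$ for all pairs. By Lemma A.1(1), there are vectors $a_x,b_x\in\mathbb R^{kr-1}$ with

$$(G-G^S)_{x,y}=\langle a_x,b_y\rangle.$$

The $(x,y)$ entry of $G_{U,U}-E$ is $\langle a_x,b_y\rangle$, plus $G^S_{x,y}$ if $x$ and $y$ lie in the same leader set.

All the systems (2) are thus determined by the following data for each non-landmark leader $x$:

- the vectors $a_x$ and $b_x$;
- the number $h_x$;
- the at most $k$ entries $G^S_{x,y}$ with $y$ in the same leader set as $x$.

This is at most $3kr$ numbers per leader, and at most $\ell$ in total. Treat them as independent variables, adding unused variables if necessary.

For $i<j$ outside $R$, let $\Delta$ be the determinant of (2). Let $\Delta_x$ be the numerator of $\psi_x$ in Cramer's rule. Each has degree at most $2|U|\le4k$ in the variables. The polynomial

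$$F_{ij}=\Delta\cdot\Bigl(\sum_{x\in A_i}\Delta_x-\frac\Delta2\Bigr)$$

has degree at most $8k$. For a good pair, its value is $\Delta^2\bigl(\sum_{x\in A_i}\psi_x-\frac12\bigr)$ with $\Delta\ne0$. By Step 1, the point given by the network fits the tournament.

*Step 3: counting the tournaments.* The family $(F_{ij})$ depends only on $R$ and on the sizes of the remaining leader sets. The number of such families is at most $(k+1)^q\le e^{m/20}$.

Put $y=\ell/m\le1/(100L)$. The function $y\ln(64ek/y)$ is increasing on $(0,1]$, so

$$y\ln\frac{64ek}y\le\frac{\ln(6400ekL)}{100L}\le\frac1{10}.$$

The last step uses $\ln(6400e)<10$, $\ln k\le L-1$ and $\ln L\le L-1$.

Apply Lemma II.2 with $d=8k$ to each family. The fraction of tournaments that have a realization with margin above $c_0k^2L/q$ is at most

$$e^{m/20}\,e^{m/10}\,e^{-9m/32}\le e^{-m/8}\le e^{-q^2/24}.\qquad∎$$

### F. Proof of Theorem V.1

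By Lemma A.1(1), $\langle a_u,b_v\rangle=\sigma_u+G_{u,v}-G^S_{u,v}$. Combining this with (1),

$$\langle a_u,b_v\rangle-\langle a_v,b_u\rangle=(2\mu(u,v)-1)\,C_{u,v}-G^S_{u,v}+G^S_{v,u}.$$

If $u$ wins but is not predicted to win, the left side is at most zero. Since $G^S_{v,u}\ge0$, we then have

$$2\mu(u,v)-1\le\xi_{u,v}:=\min\{1,\ G^S_{u,v}/C_{u,v}\}.$$

The loss is therefore at most the average of $\xi_{u,v}$ over all ordered pairs of distinct candidates.

If $u$ or $v$ lies in $S$, then $\xi_{u,v}=0$. Otherwise Lemma A.1 gives

$$G^S_{u,v}=\Pr{}_u(\tau_v<\tau_S)\,G^S_{v,v},\qquad G^S_{v,v}\le\min_{s\in S}C_{v,s}.$$

Hence

$$\xi_{u,v}\le\Pr{}_u(\tau_v<\tau_S)+\mathbb 1\Bigl[C_{v,u}<\min_{s\in S}C_{v,s}\Bigr].$$

Choose the pair uniformly at random, and condition on $u,v\notin S$. The first term has mean $1/(r+1)$, as in (4).

For the second term, condition further on $v$ and $S\cup\{u\}$. Then $u$ is uniform in $S\cup\{u\}$, and at most one element of this set is strictly nearest to $v$ in commute time. The second term thus has mean at most $1/(r+1)$. ∎
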